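\documentclass[12pt]{iopart}

\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\dep}{\operatorname{depth}}

\begin{document}
\title{Subcritical random languages are approximately context-free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study weighted context-sensitive and unrestricted grammars, whose derivations are planar graphs. Suppose that every rule of the allowed shapes has positive weight, and that the grammar is subcritical: its partition function grows at most exponentially with sentence length, even after a small increase of the weights. We prove that, for every large $n$, some weighted context-free grammar with at most $n$ hidden symbols reproduces the weight of every sentence of every length $\ell$ to within a factor $\exp(C\ell n^{-\gamma})$. The constants $C,\gamma>0$ depend only on the grammar. For each such grammar with rational weights, sentence weights can be approximated, and an optimal derivation found, in polynomial time. The hypotheses hold for almost every grammar with finite free energy per word. Thus, at any temperature and any fixed number of symbols, the context-sensitive and unrestricted versions of the Random Language Model almost surely either have no thermodynamic limit or are approximately context-free.
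\end{abstract}

A generative grammar builds sentences by rewriting a string of hidden symbols, and its power depends on how much of the string one rule may read. A context-free grammar (CFG) reads one symbol at a time, and its sentences can be parsed in cubic time. Once a rule may read two adjacent symbols, the grammar is context-sensitive and parsing can be PSPACE-complete. If rules may also shorten the string, the grammar is unrestricted and parsing can be undecidable \cite{HU,Kuroda}. These levels of the Chomsky hierarchy are separated by carefully designed examples. We ask how far apart they are for typical grammars.

De Giuli's Random Language Model (RLM) gives this question a meaning, by assigning to every possible rule an independent lognormal weight \cite{DG1}. In \cite{DG2} he represented the context-free model as a theory of scalar fields, governed for long texts by polynomial saddle-point equations. He closed by observing that context-sensitive derivations are planar graphs, and suggested that general grammars would need complex matrix models, as two-dimensional gravity does. The context-free theory has since been developed much further \cite{DG3,GDG}. Context-sensitive random languages have been studied mainly by simulation, in stochastic rewriting models that differ from the weighted grammars treated here \cite{NH,Toji}.

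We show that typical grammars with a thermodynamic limit make very little use of the second dimension. If all weights are positive and the grammar is subcritical, then every point of a derivation of a sentence of length $\ell$ lies, with high probability, within distance $O(\log \ell)$ of its boundary (Theorem \ref{thm:depth}). As a consequence, a CFG of size polynomial in $\ell/\varepsilon$ reproduces the weights of all sentences of length up to $\ell$ with relative error $\varepsilon$ (Theorem \ref{thm:main}), and parsing takes polynomial time (Theorem \ref{thm:parse}). There is no small parameter. The result covers the whole region of finite free energy, apart from a set of measure zero. The constants, including the degrees of the polynomials, depend on the grammar.

The closest earlier theorem is that of Dahlhaus and Warmuth \cite{DW}, who parse in polynomial time when every rule strictly lengthens the string. That restriction forces derivations to have cuts of logarithmic size, but it excludes the basic context-sensitive rule $ab\to cd$. It does not suffice to require only that derivations have linear size. Planarity then gives cuts of size $O(\sqrt\ell)$ \cite{LT}, and the language can still be NP-complete \cite{Book}. In our setting every planar derivation is allowed, and the short cuts are produced by the statistical weights. On the probabilistic side, the boundaries of subcritical Boltzmann planar maps are known to be tree-like \cite{KR}. Those results rest on exact enumeration, which is not available for a general grammar.

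The proof borrows several ideas. We condition on a neighbourhood of the boundary, as in the spatial Markov property of random maps \cite{Angel,AFS}. That a linear isoperimetric inequality forces logarithmic depth is familiar from hyperbolic groups \cite{Gromov}. Dynamic programming on shallow planar graphs is due to Baker \cite{Baker}, and our way of opening a diagram into a tree is a variant of the constructions of Schaeffer and Bernardi \cite{Schaeffer,Bernardi}. The main new step is that positivity and subcriticality alone imply a linear isoperimetric inequality on average, uniformly in the sentence.

\section{Partition functions}

There are $N$ hidden symbols $a,b,\ldots$, with start symbol $S=1$, and $T$ observable symbols. A rule $\alpha\to\beta$ replaces a string of $p\ge1$ hidden symbols by a string of $q\ge 1$ hidden symbols, and $(p,q)$ is its {\it shape}. We call shape $(1,2)$ a {\it split} and shape $(2,1)$ a {\it merge}. Throughout, $\Sigma$ is a finite set of allowed shapes such that
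\begin{equation}\label{shapes}
(1,2)\in\Sigma, \qquad\text{and}\qquad (2,1)\in\Sigma\ \text{ if some } (p,q)\in\Sigma \text{ has } p>q .
\end{equation}
Put $d=\max_\Sigma(p+q)$. A grammar $\GG$ assigns a weight $M_{\alpha\beta}\ge0$ to each rule with shape in $\Sigma$, and a weight $O_{aB}\ge 0$ to each emission $a\to B$ of an observable symbol. It is {\it positive} if none of these weights vanishes. The three main cases are
\[
\Sigma_{\rm CF}=\{(1,2)\},\qquad \Sigma_{\rm CS}=\{(1,2),(2,2)\},\qquad \Sigma_{\rm U}=\{(1,2),(2,2),(2,1)\}.
\]
When zero weights are permitted, these generate all context-free, all context-sensitive and all recursively enumerable languages without the empty sentence, respectively \cite{HU,Kuroda}.

A {\it diagram} $D$ is a finite directed acyclic graph, with multiple edges allowed, drawn without crossings in a disc and considered up to orientation-preserving homeomorphism. Its vertices are of three kinds:
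\begin{itemize}
\item one {\it root}, whose only edge is outgoing;
\item $\ell\ge1$ {\it leaves}, whose only edge is incoming;
\item {\it rule vertices}, with $p$ consecutive incoming edges and $q$ consecutive outgoing edges, where $(p,q)\in\Sigma$.
\end{itemize}
The root and the leaves lie on the boundary circle, which orders the leaves from left to right. Every vertex can be reached from the root, so $D$ is connected. We write $|D|$ for the number of rule vertices.

A {\it derivation} of a sentence $o=o_1\cdots o_\ell$ is a diagram with $\ell$ leaves whose edges are coloured by hidden symbols. Its weight is a product over vertices. A rule vertex with input $\alpha$ and output $\beta$ contributes $M_{\alpha\beta}$. The $j$th leaf contributes $O_{ao_j}$ and the root contributes $\delta_{a1}$, where $a$ is the colour of the incident edge. It is classical that such coloured diagrams are the same as rewriting sequences, taken up to the order of independent steps \cite{Griffiths,KS}. Let $W(D,o)$ be the sum of the weights over all colourings, and define
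\begin{equation}
Z(o)=\sum_D W(D,o),\qquad Z_\ell=\sum_{|o|=\ell}Z(o),\qquad \Xi(z,t)=\sum_{D,o}W(D,o)\,z^{|o|}\,t^{|D|}.
\end{equation}
For $\Sigma_{\rm CF}$ this is the model of \cite{DG2}, with the emission probability absorbed into the weights.

Beyond the context-free level a sentence can have infinitely many derivations, and these sums may diverge. We say that $\GG$ has {\it finite free energy} if $Z_\ell\le C^\ell$ for some $C$ and all $\ell$. Equivalently, $\Xi(z,1)<\infty$ for some $z>0$. This is what we mean by having a thermodynamic limit. We say that $\GG$ is {\it subcritical} if
\begin{equation}\label{subcrit}
\Xi(z,t)<\infty\qquad\text{for some } 0<z\le1 \text{ and some } t>1 .
\end{equation}
Section \ref{sec:ens} shows that the two conditions differ only on a null set, and gives an explicit criterion for the second.

\begin{theorem}\label{thm:main}
Let $\GG$ be positive and subcritical. There are $C,\gamma>0$ such that, for every $n\ge N$, some weighted CFG in Chomsky normal form, with at most $n$ hidden symbols and nonnegative weights, has sentence weights $Z'$ satisfying
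\begin{equation}\label{main}
e^{-C|o|\,n^{-\gamma}}\,Z(o)\ \le\ Z'(o)\ \le\ Z(o)\qquad\text{for every sentence } o .
\end{equation}
\end{theorem}

Thus $O((\ell/\varepsilon)^{1/\gamma})$ symbols give relative error $\varepsilon$ on all sentences of length at most $\ell$, including the very improbable ones. At each such length the two distributions of sentences are within $\varepsilon$ in total variation. The bound multiplies over sentences, so it also holds for texts of total length $\ell$. Finally, the growth rate $\limsup\ell^{-1}\log Z_\ell$ is determined to within $Cn^{-\gamma}$ by the radius of convergence in $\xi$ of the solution $L_1$ of
\[
L_a=\xi\sum_B O'_{aB}+\sum_{b,c}M'_{abc}L_bL_c .
\]
These are the equations for the downward messages in \cite{DG2}, with at most $n$ colours.

\section{Depth of a derivation}\label{sec:depth}

Regard a diagram as a graph in the plane, forgetting the boundary circle. The root and all the leaves then lie in the outer face. The {\it depth} of a face is the least number of edges that must be crossed to reach it from the outer face. We write $\dep(D)$ for the largest depth of a face, so that trees have depth zero. For a fixed sentence $o$ of length $\ell$, let $\PP$ and $\langle\cdot\rangle$ denote probability and expectation under the law $W(D,o)/Z(o)$.

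\begin{theorem}\label{thm:depth}
Let $\GG$ be positive and subcritical. There are $C,c>0$ such that, for every sentence $o$ of every length $\ell$ and every integer $h\ge0$,
\begin{equation}\label{depthbound}
\PP\big(\dep(D)\le h\big)\ \ge\ \exp\big(-C\ell e^{-ch}\big).
\end{equation}
\end{theorem}

The idea is to compare the ways of filling a region of perimeter $P$. Positivity provides a filling of weight at least $C^{-P}$. Subcriticality bounds the total weight of the fillings of area $A$ by $C^Ps^{-A}$, for some $s>1$. The area is therefore typically $O(P)$.

In this section we fix $z,t$ as in \eqref{subcrit}, and a number $s$ with $1<s<t$. Constants depend only on $\GG$ and on these choices, and $C$ may change from line to line.

\subsection{Cutting and simplifying}

A {\it fragment} is a set of vertices of a diagram, each with all its half-edges, in which some of the edges between them are retained. The unpaired half-edges are called {\it legs}. The weight $W$ of a fragment is the product of its vertex factors, summed over the colours of its edges and legs. It factorizes over connected components.

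Let $\mu$ be the minimum of $1$ and all the weights of $\GG$. Let $\Lambda$ be $N$ times the ratio of the largest weight to the smallest. An isolated rule vertex or leaf has weight at least $\mu$, and the isolated root has weight $1$. If $F'$ is obtained from a fragment $F$ by cutting one edge into two legs, then
\begin{equation}\label{cut}
W(F)\le W(F')\le\Lambda\,W(F).
\end{equation}
Indeed, $W(F)$ consists of the terms of $W(F')$ in which the two legs agree. Recolouring the leg at the head of the edge changes a single factor $M$ or $O$, by at most the ratio above.

Given a diagram and a set of its rule vertices, we simplify that set by the following moves.
\begin{enumerate}
\item[(i)] Replace each vertex of the set, of shape $(p,q)$, by $\min(p,q)-1$ parallel edges running through it, next to a binary tree on the remaining inputs and outputs. The tree consists of $q-p$ splits if $q\ge p$, and of $p-q$ merges otherwise. Call the new vertices {\it free}.
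\item[(ii)] If an edge runs from a free split to a free merge, delete it and smooth out the two vertices of degree two that result.
\item[(iii)] If an edge runs from a free split to a leaf, delete the edge and the leaf, and smooth out the split.
\end{enumerate}
Each move produces a diagram. It preserves planarity, creates no source or sink, and uses only shapes allowed by \eqref{shapes}. It creates no directed cycle, since such a cycle would give a closed directed walk in the original diagram. Moves (ii) and (iii) remove vertices, so they can be repeated only finitely often.

A {\it patch} is a connected fragment $X$ formed by a nonempty set of rule vertices of some diagram and all the edges between them, with one leg distinguished. Patches are considered up to isomorphisms that preserve directions, cyclic orders at vertices and the distinguished leg. We write $|X|$ for the number of vertices.

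\begin{lemma}\label{lem:patch}
For every $k$, the sum of $W(X)s^{|X|}$ over all patches with $k$ legs is at most $C^k$.
\end{lemma}

\begin{proof}
For each patch $X$, choose a diagram containing it. Apply (i) to all rule vertices outside $X$, and then apply (ii) and (iii) as long as possible. Call the result $D_X$. Suppose that it has $n_s$ free splits, $n_m$ free merges and $j$ leaves, and that $X$ has $k_{\rm in}$ incoming and $k_{\rm out}$ outgoing legs. Acyclicity gives $k_{\rm in}\ge1$.

An edge leaving a free split now ends at a free split or in $X$. An edge entering a free merge or a leaf starts at a free merge, in $X$, or at the root. Hence
\[
2n_s\le n_s+k_{\rm in},\qquad 2n_m+j\le n_m+k_{\rm out}+1 .
\]
So $n_s+n_m\le k$ and $j\le k$, and at most $3k$ edges of $D_X$ are not edges of the patch. Write $W(D,\mathbf 1)$ for the weight when every leaf emits the first observable symbol. Cutting these edges and using \eqref{cut}, we get
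\[
W(X)\le(\Lambda^3\mu^{-2})^k\,W(D_X,\mathbf 1).
\]

The patch can be recovered from $D=D_X$ if we know which $k$ half-edges are its legs, and which leg is distinguished: cut there and take the component of that leg. Define $u>0$ by $(1+u)^d=t/s$. The number of choices is at most
\[
k\binom{d|D|}{k}\le k\,u^{-k}(1+u)^{d|D|}=k\,u^{-k}(t/s)^{|D|}.
\]
Since $|X|\le|D_X|$ and $D_X$ has at most $k$ leaves, the required sum is at most $k\,(\Lambda^3\mu^{-2}u^{-1}z^{-1})^k\,\Xi(z,t)$.
\end{proof}

\subsection{Area and perimeter}

The depth of a vertex is the smallest depth of a face that it touches. For $r\ge0$, the {\it area} $A_r$ is the number of rule vertices of depth at least $r$. In particular $A_0=|D|$.

For $r\ge1$, the {\it collar} $H_r(D)$ is the plane fragment formed by the boundaries of all faces of depth less than $r$, with these faces marked. It contains the root and the leaves. It is connected, because face boundaries are connected and every bounded face shares an edge with a shallower one. Its unmarked faces are therefore open discs, which we call {\it holes}. All its legs point into the holes, and the {\it perimeter} $P_r$ is their number.

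A vertex carrying a leg is a rule vertex of depth less than $r$ that touches a face of depth at least $r$. The depths of the faces around one vertex differ by less than $d$. Therefore
\begin{equation}\label{perim}
P_r\le d\,(A_{r-d}-A_r)\qquad(r\ge d).
\end{equation}

\begin{lemma}\label{lem:collar}
There is $C$ such that, for every sentence $o$, every $r\ge1$ and every possible value $H$ of the collar, with $P$ legs, the following hold.
\begin{enumerate}
\item[(a)] $\sum_{D:\,H_r(D)=H}W(D,o)\,s^{A_r(D)}\le C^{P}\,W(H)$.
\item[(b)] Some diagram $D_0$ with $H_r(D_0)=H$ has $\dep(D_0)\le r+d$ and $W(D_0,o)\ge C^{-P}\,W(H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Number the legs of $H$ hole by hole, in their order around each hole. The part of $D$ inside the holes consists of patches, attached to legs of $H$, and of single edges joining two legs. These components are disjoint and connected, so they induce a non-crossing partition of the legs. There are at most $4^P$ such partitions.

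In each patch, distinguish the leg attached to the lowest number. Since $H$ is connected, all legs of the patch lie in one of its faces, and planarity then fixes how the other legs are attached. So the partition and the components determine $D$. By \eqref{cut}, $W(D,o)\le W(H)\prod_iW(X_i)$, where the $X_i$ are the patches, and $A_r=\sum_i|X_i|$. By Lemma \ref{lem:patch}, a block of $k$ legs contributes at most $1+C^k$, where the $1$ accounts for a single edge. Multiplying over the blocks gives (a).

(b) We first check that any diagram obtained by refilling the holes of $H$ has collar $H$. Every edge of $H$ borders a marked face. If its other side is a hole, then that marked face had depth exactly $r-1$. So a path from the outer face crosses at least $r$ edges up to its first entry into a hole, whatever the holes contain. The marked faces thus keep their depths, and all other faces have depth at least $r$.

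Take any diagram with collar $H$. Apply (i) to the vertices inside the holes, and then apply (ii) as long as possible. This only refills the holes, so the result $D_0$ has collar $H$. An edge leaving a free split now ends at a free split or at an incoming leg of $H$. Counting these edges as in Lemma \ref{lem:patch}, there are no more free splits than incoming legs. Likewise there are no more free merges than outgoing legs. So $D_0$ has at most $P$ vertices and $2P$ edges outside $H$, and \eqref{cut} gives $W(D_0,o)\ge(\mu\Lambda^{-2})^PW(H)$.

Suppose that the free vertices contained an undirected cycle. By acyclicity, some vertex of the cycle has both of its cycle edges outgoing, and so is a split. Follow the cycle from there to the first vertex with both cycle edges incoming, which is a merge. This directed path contains an edge from a split to a merge, so (ii) would still apply. Hence there is no such cycle. The boundary of a bounded face always contains a cycle, so every face of $D_0$ touches a vertex of $H$. Its depth is then at most $r+d$.
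\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:depth}]
A single coloured tree of splits has weight at least $\mu^{2\ell}$, whereas $\sum_DW(D,o)t^{|D|}\le z^{-\ell}\,\Xi(z,t)$. Hence
\begin{equation}\label{size}
\langle t^{|D|}\rangle\le C^\ell,\qquad \PP\big(\dep(D)=0\big)\ge C^{-\ell},
\end{equation}
and Jensen's inequality gives $\langle A_0\rangle\le C\ell$. The two parts of Lemma \ref{lem:collar} together give
\begin{equation}\label{cond}
\big\langle s^{A_r}\,\big|\,H_r\big\rangle\le C^{P_r},\qquad \PP\big(\dep(D)\le r+d\,\big|\,H_r\big)\ge C^{-P_r}.
\end{equation}
Apply Jensen's inequality to the first of these and average over $H_r$. This yields the isoperimetric inequality $\langle A_r\rangle\le C_1\langle P_r\rangle$, for a constant $C_1>0$. Combining it with \eqref{perim},
\begin{equation}\label{decay}
\langle A_r\rangle\le\theta\,\langle A_{r-d}\rangle\quad(r\ge d),\qquad\theta=\frac{C_1d}{1+C_1d}<1 .
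\end{equation}
For $k\ge1$ it follows that $\langle P_{kd}\rangle\le d\langle A_{(k-1)d}\rangle\le C\ell\theta^k$. The second inequality in \eqref{cond} and Jensen's inequality now give
\[
\PP\big(\dep(D)\le(k+1)d\big)\ge\langle C^{-P_{kd}}\rangle\ge\exp(-C\ell\theta^k).
\]
This proves \eqref{depthbound} for $h\ge2d$. Smaller values of $h$ are covered by \eqref{size}.
\end{proof}

\section{Context-free formulation}

We now build a CFG that counts each derivation of depth at most $h$ exactly once. Its size must be only singly exponential in $h$, since we will take $h$ of order $\log\ell$.

\begin{proposition}\label{prop:cfg}
Suppose that $Z(o)<\infty$ for all $o$. For every $h\ge0$ there is a weighted CFG in Chomsky normal form, with at most $C_0(4N+1)^{2h}$ hidden symbols, which gives each sentence $o$ the weight $\sum_{\dep(D)\le h}W(D,o)$. Here $C_0$ depends only on $N$, $T$ and $\Sigma$.
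\end{proposition}

\subsection{Opening a diagram}

For each bounded face choose a {\it door}, that is, an edge separating it from a face of depth one less. The doors form a spanning tree of the dual graph, so the remaining edges form a spanning tree of $D$. Cut each door into two {\it buds}.

The {\it tour} starts at the root and goes around the spanning tree, meeting the leaves from left to right. At each step it meets the next half-edge around the current vertex. It steps over this half-edge if it is a bud, and follows the edge otherwise. The tour crosses each door twice and crosses no other edge, so it is a depth-first traversal of the dual tree. The buds therefore form well-nested brackets. The number of open brackets, which we call the {\it height}, equals the depth of the current face.

A choice of doors is {\it canonical} if no edge of the spanning tree is first met from its strictly shallower side.

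\begin{lemma}\label{lem:doors}
Every diagram has exactly one canonical choice of doors.
\end{lemma}

\begin{proof}
A door is always first met from its shallower side. In a canonical choice, therefore, an edge is a door if and only if it is first met from its strictly shallower side. This determines the tour step by step, and proves uniqueness.

For existence, start from any choice, and suppose that the first violation occurs at step $i$. At that step a tree edge $e$ is first met from a face of depth $j$, while its other side $F$ has depth $j+1$. The tour is in $F$ when it later returns along $e$, so the door of $F$ closes after step $i$. This door cannot have opened before step $i$, because the height is at least $j+1$ while it is open. Make $e$ the door of $F$ instead. The tour is unchanged before step $i$, and step $i$ is no longer a violation. The tour has a fixed length, so repeating this ends in a canonical choice.
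\end{proof}

Opening a derivation at its canonical doors gives a {\it decorated tree}. By this we mean a plane tree with the following structure.
\begin{itemize}
\item Its vertices are one root of colour $S$, leaves labelled by emissions, and vertices labelled by rules. Each has the coloured and directed half-edges that its label prescribes.
\item Each half-edge of a rule vertex is an opening bud, a closing bud, or half of a tree edge. The two halves of a tree edge have the same colour, and one is outgoing and the other incoming.
\item Each tree edge has {\it charge} $0$ or $-1$. The charge is the number of opening buds minus the number of closing buds beyond the edge, as seen from the root.
\end{itemize}
The last condition holds because the charge is the change in height between the two passages of the tour along the edge.

The {\it word} of a decorated tree is written during its tour. We write a blank letter on first reaching each vertex other than the root, and the emitted symbol at each leaf. For each bud we write its type, colour and direction. We write $*$ at each corner between two outgoing half-edges of a rule vertex. The word is {\it $h$-valid} if:
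\begin{enumerate}
\item[(V1)] the buds are well nested with height at most $h$, and each matched pair has one colour and consists of an outgoing and an incoming bud;
\item[(V2)] observable symbols occur only at height $0$;
\item[(V3)] each matched pair encloses a $*$ that no inner pair encloses.
\end{enumerate}

\begin{lemma}\label{lem:bij}
Opening is a bijection from derivations of depth at most $h$ to decorated trees with $h$-valid words. It preserves the weight and the sentence.
\end{lemma}

\begin{proof}
An opened derivation satisfies (V1) and (V2) by the discussion above. The corners enclosed by a door, and by no inner door, are the corners of its face. On the boundary of this face, take a vertex that comes first in a topological order of $D$. It is a rule vertex, and both edges at its corner are outgoing. This gives (V3).

Conversely, given a decorated tree with an $h$-valid word, join matched buds by non-crossing arcs. The resulting plane graph has an outer face and one bounded face for each pair. Label the faces by their heights. Labels differ by one across a new edge, and by at most one across a tree edge, because of the charge condition. Every bounded face has a neighbour with a smaller label. The labels are therefore the depths, and the new edges form the canonical choice of doors. By (V2) the leaves lie in the outer face, in the order of the word.

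It remains to exclude a directed cycle. Suppose that there is a simple one, possibly a loop. Together with everything inside it, it forms a connected plane graph with $V$ vertices, $E$ edges and $E-V+1$ bounded faces. This graph contains neither the root nor a leaf, so each of its vertices has both incoming and outgoing half-edges in it. A vertex with $q$ outgoing half-edges in this graph then carries at most $q-1$ of the letters $*$ inside the cycle. There are thus at most $E-V$ such letters, and some face has none. This contradicts (V3).

So closing produces a derivation, and by Lemma \ref{lem:doors} closing and opening are inverse to each other. Neither changes the vertex factors.
\end{proof}

\subsection{The grammar}

\begin{proof}[Proof of Proposition \ref{prop:cfg}]
Decorated trees are generated, each exactly once, by a weighted CFG that does not depend on $h$. A hidden symbol records the colour, direction and charge of a tree edge. A production chooses the label of the next vertex, the half-edge by which it is entered, and a bud or a hidden symbol for each other half-edge, so that the charges add up. It carries the weight of that vertex and writes its letters. We add auxiliary symbols, private to each production, so that every production yields either two hidden symbols or one letter. Let $C_0$ be the resulting number of symbols.

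A deterministic finite automaton recognizes the $h$-valid words. Its state is a stack of at most $h$ entries, one for each open bud. An entry holds a colour, a direction, and one bit recording whether (V3) has been met. There are at most $(4N+1)^h$ states.

Now take the usual product of a grammar and an automaton \cite{BPS}. Its symbols are triples $(x,a,y)$, where $x$ and $y$ are states. A production $a\to bc$ gives productions $(x,a,y)\to(x,b,x')(x',c,y)$ of the same weight. The triple $(x,a,y)$ yields a letter when $a$ does and the letter takes $x$ to $y$. The start symbol has the empty stack at both ends. Since the automaton is deterministic, Lemma \ref{lem:bij} shows that this {\it product grammar} counts each derivation of depth at most $h$ exactly once.

Finally, erase all letters except the observable symbols, and restore normal form in the standard way. Write $\hat M$ and $\hat O$ for the weights of the product grammar, and now let $a,a',b,c$ denote its symbols. Let $U_{aa'}\in[0,\infty]$ be the total weight of the partial derivations from $a$ that leave the single symbol $a'$ and otherwise only erased letters, including the trivial derivation when $a=a'$. With $0\cdot\infty=0$, set
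\[
M'_{abc}=\sum_{a'}U_{aa'}\hat M_{a'bc},\qquad O'_{aB}=\sum_{a'}U_{aa'}\hat O_{a'B}.
\]
Pruning erased subtrees and contracting the resulting chains shows that sentence weights are unchanged. Discard the rules that occur in no complete derivation of positive weight. The remaining weights are finite because every $Z(o)$ is finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $n\ge C_0$, take the grammar of Proposition \ref{prop:cfg} with the largest $h$ such that $C_0(4N+1)^{2h}\le n$. Then $Z'(o)/Z(o)=\PP(\dep(D)\le h)$, and Theorem \ref{thm:depth} gives \eqref{main} with $\gamma=c/(2\log(4N+1))$. For $N\le n<C_0$, keep only the splits and emissions of $\GG$. Then $Z'(o)\ge\mu^{2\ell}$ and $Z(o)\le C^\ell$, which suffices after enlarging $C$.
\end{proof}

\subsection{Parsing}

\begin{theorem}\label{thm:parse}
Fix a positive subcritical grammar with rational weights. There are deterministic algorithms which, given a sentence $o$ of length $\ell$,
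\begin{enumerate}
\item[(a)] compute $Z(o)$ to relative error $\varepsilon$, in time polynomial in $\ell$ and $1/\varepsilon$;
\item[(b)] find a derivation of $o$ of maximum weight, in time polynomial in $\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A derivation has a word of length $O(|D|+\ell)$. By \eqref{depthbound} and \eqref{size}, all but a fraction $\varepsilon$ of $Z(o)$ comes from derivations of depth at most $h=O(\log(2\ell/\varepsilon))$ whose words have length at most $J=O(\ell+\log(1/\varepsilon))$. The product grammar for this $h$ has polynomial size. For each of its symbols, each possibly empty interval of $o$, and each $j\le J$, compute the total weight of the words of length $j$ whose observable letters spell that interval. This is the usual inside recursion, by induction on $j$. The table has polynomial size, and its entries are rational numbers with $O(J)$ bits.

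(b) A maximum exists because $Z(o)<\infty$. Let $W^*$ be defined like $W$, with a maximum over colourings in place of the sum. Then $W^*\le W$, and both \eqref{cut} and Lemma \ref{lem:collar}(b) hold for $W^*$ with the same proofs. Let $D$ be optimal, with collar $H=H_r(D)$ and patches $X_i$. Using Lemma \ref{lem:patch},
\[
W^*(D,o)\,s^{A_r}\le W^*(H)\prod_iW(X_i)s^{|X_i|}\le C^{P_r}\,W^*(D_0,o)\le C^{P_r}\,W^*(D,o).
\]
Hence $A_r\le CP_r$. Comparison with a single tree, as in \eqref{size}, gives $|D|\le C\ell$. The recursion \eqref{decay} now holds without averages, so $A_r=0$ for some $r=O(\log2\ell)$, and $\dep(D)\le r+d$. Run the recursion of (a) with maxima in place of sums, and close the resulting decorated tree.
\end{proof}

\section{Grammar ensembles}\label{sec:ens}

\subsection{RLM}

For any $\Sigma$, define the RLM by giving all rules and emissions independent lognormal weights. The means and the nonzero variances of their logarithms may depend on the shape. As in \cite{DG1}, the inverse variances play the role of temperatures.

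\begin{corollary}\label{cor:ae}
Fix $N$, $T$ and $\Sigma$. Lebesgue-almost every grammar with finite free energy is positive and subcritical. In particular, at all temperatures, a grammar drawn from the RLM almost surely either fails to have finite free energy or satisfies the conclusions of Theorems \ref{thm:main} and \ref{thm:depth}.
\end{corollary}

\begin{proof}
Almost every grammar is positive. If $(\lambda M,O)$ has finite free energy and $\lambda'<\lambda$, then $(\lambda'M,O)$ is subcritical. Each ray $\{(\lambda M,O):\lambda>0\}$ therefore contains at most one grammar that has finite free energy without being subcritical. These grammars form a Borel set, which is null by Fubini's theorem. The law of the RLM has a density.
\end{proof}

To locate the subcritical region, let $\kappa_{pq}$ be the largest row sum $\sum_\beta M_{\alpha\beta}$ among the rules of shape $(p,q)$.

\begin{proposition}\label{prop:crit}
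A grammar is subcritical if $\sum_\Sigma2^q\kappa_{pq}\,y^{q-p}<1$ for some $y>0$. In particular, a grammar with shapes $\Sigma_{\rm CS}$ is subcritical if all row sums of shape $(2,2)$ are below $1/4$. If it is positive and these row sums all exceed $1/4$, then $Z_\ell=\infty$ for large $\ell$.
\end{proposition}

\begin{proof}
Order the $k$ rule vertices of a diagram by always applying the leftmost available rule. Let the $i$th have shape $(p_i,q_i)$, and let its last input be at position $j_i$ of the current string. Then $g_i=j_{i+1}-(j_i-p_i+1)\ge0$, since otherwise rule $i+1$ would have been chosen first. Also $j_1=1$ and $j_k\le1+\sum_{i<k}(q_i-p_i)$, so that $\sum_{i<k}g_i\le\sum_{i<k}(q_i-1)$. The shapes and the $g_i$ determine the diagram. A given sequence of shapes thus comes from at most $\prod_i2^{q_i}$ diagrams.

Let $\omega>0$ bound the row sums of $O$. Summing over outputs, from the last vertex to the first, gives $\sum_oW(D,o)\le\omega^\ell\prod_i\kappa_{p_iq_i}$. Since $\ell=1+\sum_i(q_i-p_i)$,
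\[
\Xi(y/\omega,t)\le y\sum_{k\ge0}\Big(t\sum_\Sigma2^q\kappa_{pq}\,y^{q-p}\Big)^k .
\]
This proves the first claim, and the second follows by taking $y$ small.

For the last claim, fix a tree with $\ell$ outputs and continue it by rules of shape $(2,2)$. These continuations are the heaps of dimers on a path with $\ell$ vertices. Their generating function has radius of convergence
\begin{equation}\label{heap}
\kappa_\ell=\frac1{4\cos^2(\pi/(\ell+1))}\qquad(\ell\ge2),
\end{equation}
see \cite{Viennot}. This decreases to $1/4$, so for large $\ell$ it is below every row sum, and $Z_\ell$ diverges.
\end{proof}

In the context-sensitive RLM, let $\kappa$ be the mean row sum of shape $(2,2)$, and let $N\to\infty$ at fixed $\kappa$ and fixed variance of the log weights. By a fourth-moment bound, each of the $N^2$ row sums deviates from $\kappa$ by more than a fixed amount with probability $O(N^{-4})$. So, with probability tending to one, the grammar is approximately context-free if $\kappa<1/4$, and has no thermodynamic limit if $\kappa>1/4$. If the rows are instead normalized to sum to $\kappa$, the same threshold is exact for every $N$ and every temperature.

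\subsection{Noisy grammars}

Positivity need not be imposed rule by rule. It is enough that a hidden symbol can be miscopied, with arbitrarily small weight.

\begin{corollary}
Let $\GG$ be a subcritical grammar in which every rule $a\to b$ has positive weight. Suppose that each shape of $\Sigma$, and each observable symbol, occurs in some rule or emission of positive weight. Then the conclusion of Theorem \ref{thm:main} holds for all large $n$.
\end{corollary}

\begin{proof}
Let $E$ be the matrix of weights of the rules $a\to b$. Chains of these rules can be inserted on the root edge, so convergence forces $E$ to have spectral radius less than one. The chains on any edge sum to $(1-E)^{-1}=Q^2$, where $Q=\sum_k\binom{2k}{k}(E/4)^k$ has positive entries. Absorb one factor $Q$ into each end of every edge. This gives a positive grammar with shapes $\Sigma\setminus\{(1,1)\}$. If $\tilde Z_a$ denotes its sentence weights with start symbol $a$, then $Z=\sum_aQ_{1a}\tilde Z_a$. For $t>1$ we likewise have $\sum_aQ_{1a}\tilde\Xi_a\le\Xi$, so the new grammar is subcritical for each $a$. Apply Theorem \ref{thm:main} for each $a$, with $\lfloor(n-1)/N\rfloor$ symbols, and combine the results under a new start symbol.
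\end{proof}

\subsection{Limits of the approximation}

Theorem \ref{thm:main} fails if zero weights are freely allowed. It cannot be made exact, and it has no analogue one level further down the hierarchy. The proofs are in Appendix A.

\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item[(a)] There is a subcritical context-sensitive grammar, with some zero weights, such that any CFG in Chomsky normal form giving positive weight to the same sentences of length $2k$ has at least $2^{k/2}/(4k^2)$ hidden symbols.
\item[(b)] For almost every subcritical grammar with shapes $\Sigma_{\rm CS}$, no weighted CFG in Chomsky normal form has exactly the same sentence weights.
\item[(c)] There is a nonempty open set of positive subcritical CFGs for which any finite automaton with nonnegative weights, satisfying $Z/2\le Z'\le Z$ on sentences of length $2k$, has a number of states exponential in $k$.
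\end{enumerate}
\end{proposition}

\section{Conclusion}

For positive subcritical grammars, the context-sensitive and unrestricted levels of the Chomsky hierarchy reduce to the context-free level, up to any prescribed accuracy and at polynomial cost. The mechanism is that a large interior region of a derivation can be replaced by a forest at a cost proportional to its perimeter, while keeping it costs in proportion to its area. Derivations consequently have logarithmic depth. The scalar theory of \cite{DG2}, with more colours, thus approximates almost every grammar that has a thermodynamic limit.

Our argument says nothing about the boundary of the subcritical region. Joining the leaves of a diagram turns it into a bipolar-oriented map, and such maps at criticality are related to Liouville quantum gravity \cite{KMSW}. This boundary is the natural place to look for the matrix models anticipated in \cite{DG2}.

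Three questions remain open inside the region. We do not know whether the polynomial size in Theorem \ref{thm:main} is optimal. We have not controlled $\gamma$ in the joint limit of large $N$ and low temperature studied in \cite{DG3,GDG}. Finally, the free energy is a limit of context-free free energies, but such a limit need not be analytic, so phase transitions at finite $N$ are not excluded.

\section*{References}
\begin{thebibliography}{99}

\bibitem{HU} Hopcroft J E and Ullman J D 1979 {\em Introduction to Automata Theory, Languages, and Computation} (Addison-Wesley)

\bibitem{Kuroda} Kuroda S Y 1964 {\em Information and Control} {\bf 7} 207--223

\bibitem{DG1} DeGiuli E 2019 Random Language Model {\em Phys. Rev. Lett.} {\bf 122} 128301

\bibitem{DG2} De Giuli E 2019 Emergence of order in random languages {\em J. Phys. A: Math. Theor.} {\bf 52} 504001 (with corrigendum, arXiv:1902.07516)

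\bibitem{DG3} De Giuli E 2026 Scaling limit of the Random Language Model, arXiv:2606.28105

\bibitem{GDG} Giorlandino A, De Giuli E and Goldt S 2026 Phase structure of the Random Language Model, arXiv:2606.28103

\bibitem{NH} Nakaishi K and Hukushima K 2024 Statistical properties of probabilistic context-sensitive grammars, arXiv:2402.07113

\bibitem{Toji} Toji Y, Takahashi J, Roychowdhury V and Miyahara H 2026 Phase transition on a context-sensitive random language model with short range interactions, arXiv:2604.00947

\bibitem{DW} Dahlhaus E and Warmuth M K 1986 Membership for growing context-sensitive grammars is polynomial {\em J. Comput. Syst. Sci.} {\bf 33} 456--472

\bibitem{LT} Lipton R J and Tarjan R E 1979 {\em SIAM J. Appl. Math.} {\bf 36} 177--189

\bibitem{Book} Book R V 1978 On the complexity of formal grammars {\em Acta Informatica} {\bf 9} 171--181

\bibitem{KR} Kortchemski I and Richier L 2018 The boundary of random planar maps via looptrees, arXiv:1802.00647

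\bibitem{Angel} Angel O 2003 {\em Geom. Funct. Anal.} {\bf 13} 935--974

\bibitem{AFS} Araya P, Fredes L and Sep\'ulveda A 2026 The Markov property on decorated metric planar maps, arXiv:2611.25081

\bibitem{Gromov} Gromov M 1987 Hyperbolic groups {\em Essays in Group Theory} (Springer) pp 75--263

\bibitem{Baker} Baker B S 1994 {\em J. ACM} {\bf 41} 153--180

\bibitem{Schaeffer} Schaeffer G 1997 {\em Electron. J. Combin.} {\bf 4} R20

\bibitem{Bernardi} Bernardi O 2007 {\em Electron. J. Combin.} {\bf 14} R9

\bibitem{Griffiths} Griffiths T V 1968 {\em Information and Control} {\bf 12} 27--54

\bibitem{KS} Kamimura T and Slutzki G 1981 {\em Information and Control} {\bf 49} 10--51

\bibitem{BPS} Bar-Hillel Y, Perles M and Shamir E 1961 {\em Z. Phonetik Sprachwiss. Kommunikationsforsch.} {\bf 14} 143--172

\bibitem{Viennot} Viennot G X 1986 Heaps of pieces I {\em Combinatoire \'Enum\'erative} (Lecture Notes in Mathematics vol 1234) (Springer) pp 321--350

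\bibitem{KMSW} Kenyon R, Miller J, Sheffield S and Wilson D B 2019 {\em Ann. Probab.} {\bf 47} 1240--1269

\bibitem{Filmus} Filmus Y 2011 Lower bounds for context-free grammars {\em Inform. Process. Lett.} {\bf 111} 895--898

\bibitem{CF} Cartier P and Foata D 1969 {\em Probl\`emes combinatoires de commutation et r\'earrangements} (Lecture Notes in Mathematics vol 85) (Springer)

\bibitem{AM} Atiyah M F and Macdonald I G 1969 {\em Introduction to Commutative Algebra} (Addison-Wesley) Proposition 5.23

\end{thebibliography}

\appendix
\section{Proof of Proposition \ref{prop:limits}}

(a) Take a context-sensitive grammar for the squares $uu$ over two letters. Give its rules small positive weights, so that it is subcritical by Proposition \ref{prop:crit}. The exponential lower bound for squares is due to Filmus \cite{Filmus}, and we recall the argument. A context-free derivation of a square of length $2k$ contains a symbol $a$ spanning an interval $I$ with $k/2<|I|\le k$. Two squares that share the pair $(a,I)$ can exchange their contents on $I$. But in a square, the content on $I$ is determined by the rest. So all squares sharing $(a,I)$ agree on $I$, and there are at most $2^{k/2}$ of them. There are $2^k$ squares and at most $4k^2$ intervals, which gives the bound.

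(b) Let $w$ denote the list of all weights. We first show that the $Z_\ell$ are rational functions of $w$ whose denominators have, altogether, infinitely many irreducible factors.

Arrange a derivation in layers by applying every rule as early as possible \cite{CF}. A layer is a nonempty set of disjoint rule applications, each of which uses a symbol created in the preceding layer. The current string, with its new symbols marked, has finitely many possible values because its length is at most $\ell$. A finite transfer matrix $\mathsf T$ therefore gives $Z_\ell=F_\ell/G_\ell$, where $F_\ell,G_\ell\in\QQ[w]$ are coprime and $G_\ell$ divides $\det(1-\mathsf T)$. This determinant equals $1$ when the weights of shape $(2,2)$ vanish, since every layer then lengthens the string.

Restrict to the line on which splits have weight $N^{-2}$, emissions have weight $T^{-1}$, and rules of shape $(2,2)$ have weight $\kappa N^{-2}$. No factor of $G_\ell$ vanishes identically on this line, as one sees at $\kappa=0$. A diagram consists of $\ell-1$ splits, each followed by a heap of dimers of width at most $\ell$, and every heap of width $\ell$ occurs. So the radius of convergence of $Z_\ell$ in $\kappa$ is the number $\kappa_\ell$ of \eqref{heap}. By Pringsheim's theorem it is a zero of $G_\ell$. The $\kappa_\ell$ are distinct, so infinitely many irreducible factors occur.

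Almost every grammar has weights that are algebraically independent over $\QQ$. Suppose that such a grammar has the same sentence weights as a CFG. Then all the $Z_\ell$ lie in the finitely generated $\QQ[w]$-algebra $\mathcal A\subset\mathbb R$ generated by the weights of that CFG. For any finitely generated domain $\mathcal A\supset\QQ[w]$ there is a nonzero $g\in\QQ[w]$ such that every homomorphism $\QQ[w]\to\mathbb C$ not annihilating $g$ extends to $\mathcal A$ \cite{AM}. Since $G_\ell Z_\ell=F_\ell$ in $\mathcal A$, every complex zero of $G_\ell$ is a zero of $gF_\ell$. By the Nullstellensatz and coprimality, every irreducible factor of every $G_\ell$ divides $g$. This is impossible.

(c) Take $T=2$ and hidden symbols $S,a_1,a_2,b_1,b_2$. Give weight $1$ to
\[
S\to a_ia_i,\qquad S\to a_ib_i,\qquad b_i\to Sa_i,\qquad a_i\to i\qquad(i=1,2),
\]
and weight $0$ to everything else. This grammar generates the palindromes of even length. The vector $L_S=20$, $L_{b_i}=14$, $L_{a_i}=2/3$ satisfies
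\[
L_a>z\sum_BO_{aB}+t\sum_{b,c}M_{abc}L_bL_c
\]
for every $a$, at $z=3/5$ and $t=1$. These inequalities persist if each weight is increased by an amount in $(0,\eta)$, for small $\eta$, and $t$ is taken slightly above $1$. Such increases define our open set. On it, induction on the height of trees gives $\Xi(3/5,t)\le20$. Hence the grammar is subcritical and $Z_{2k}\le20\,(25/9)^k$. Every palindrome of even length still has weight at least $1$.

Let $u,v$ range over strings of length $k$, and let $\bar v$ be the reversal of $v$. An automaton with $n$ states gives $Z'(u\bar v)=\sum_{i=1}^nx_i(u)y_i(v)$ with $x_i,y_i\ge0$. Since $Z'(u\bar u)\ge1/2$, there is an $i$ such that $x_i(u)y_i(u)\ge1/(2n)$ for at least $2^k/n$ strings $u$. By the Cauchy--Schwarz inequality,
\[
Z_{2k}\ge\sum_ux_i(u)\sum_vy_i(v)\ge\Big(\sum_u\sqrt{x_i(u)y_i(u)}\Big)^2\ge\frac{4^k}{2n^3}.
\]
Therefore $n^3\ge(36/25)^k/40$. \qed

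\end{document}
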